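# Refraction, Refreshment, and the Relaxation Time of Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo samples a discontinuous density by reflecting or refracting the momentum at each jump. We determine its worst-case rate of convergence, up to universal constants, for exact dynamics on a box. The energy is assumed to be a smooth convex function plus piecewise smooth functions of single coordinates, each with values in $[0,\beta]$, where $\beta\le1$. Normalize the Hessian of the convex part to be at most $I$, and let $\kappa\ge1$ bound the Poincaré constant of the target. After tuning, the worst-case relaxation time is of order $\sqrt\kappa+\beta^{1/4}\kappa$ if the momentum is fully resampled, and $\sqrt\kappa+\beta^{1/2}\kappa$ if it is refreshed gradually. Neither bound depends on the dimension or on the number of jumps. The difference between them is caused by total internal reflection. In particular, when the convex part has condition number $\kappa$ and $\beta=1/(2\kappa)$, gradual refreshment keeps the accelerated time $\sqrt\kappa$, while full resampling can require $\kappa^{3/4}$.

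## 1 Introduction

The appeal of Hamiltonian Monte Carlo (HMC) is that momentum replaces a random walk by directed motion. A diffusion relaxes in time $C_P$, the Poincaré constant of the target. HMC can relax in time $\sqrt{C_P}$, and no lift of the diffusion does better [8].

Many densities are only piecewise smooth. Building on the exact samplers of Pakman and Paninski [18], Afshar and Domke [1] introduced *reflective HMC* (RHMC), in which the momentum is reflected or refracted at each discontinuity. They proved that the target is stationary and observed large gains in high dimensions. Later work supplied other integrators [17, 19], general conditions for invariance [5], and a version with random refreshment times [20]. To our knowledge, none of it bounds the rate of convergence of a refracting trajectory. It has thus remained open whether refraction preserves the advantage of HMC over a random walk.

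For smooth energies $U$ with $\nabla^2U\succeq-\rho I$, Cao, Lu and Wang [4] and Lu and Wang [15] proved the relaxation time $O(\sqrt{C_P}+\sqrt\rho\,C_P)$. Eberle and Lörler [9] extended this to reflection from a convex outer boundary. The bound is the same whether the momentum is resampled completely or gradually. However, it gives nothing for refraction, because smoothing a finite jump over a width $w$ makes $\rho$ of order $w^{-2}$.

In this paper, we answer the question for energies $V(q)+\sum_i\phi_i(q_i)$ on a box, where $V$ is smooth and each $\phi_i$ is piecewise smooth with values in $[0,\beta]\subseteq[0,1]$. A smooth likelihood with independent piecewise priors is a typical example. The sampler follows the exact dynamics and has a friction $\gamma$ and a refreshment strength $\delta$, with $\delta=1$ meaning full resampling. Among targets with $0\preceq\nabla^2V\preceq I$ and $C_P\le\kappa$, we prove that the worst-case relaxation time is

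$$
\Theta\left(\gamma\kappa+\frac{1+(\beta+\delta\sqrt\beta)\,\kappa}{\gamma}\right)\tag{1}
$$

for all values of the four parameters. The jumps therefore cost as much as a negative curvature of size $\beta+\delta\sqrt\beta$, however many there are. The term $\beta$ comes from conservation of energy. The term $\delta\sqrt\beta$ comes from coordinates that are trapped by total internal reflection until the next refreshment. Making $\delta$ small removes the second term and gives a polynomial speedup.

The main difficulty is that the usual proofs differentiate a linear function of the momentum along the trajectory, and such a function jumps at every refraction. We replace the momentum by a surrogate that does not jump and is close to it in a weak norm.

## 2 Exact Dynamics with Reflection and Refraction

Let $\Omega=\prod_{i=1}^n[l_i,r_i]$ be a bounded box. No constant below depends on its size. The target is $P(q)\propto e^{-U(q)}$, where $U=+\infty$ outside $\Omega$ and

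$$
U(q)=V(q)+\sum_{i=1}^n\phi_i(q_i),\qquad q\in\Omega.\tag{2}
$$

The function $V$ is smooth on $\Omega$. Each $\phi_i$ takes values in $[0,\beta]$, with $0<\beta\le1$, and has finitely many pieces, each smooth up to its endpoints. The breakpoints divide $\Omega$ into *cells*. We write $V_i$ and $V_{ik}$ for partial derivatives, and fix $\rho,M\ge0$ such that

$$
\nabla^2V\succeq-\rho I,\qquad V_{ii}\le M\quad\text{for all }i.\tag{3}
$$

The Poincaré constant $C_P$ is the least number with $\operatorname{Var}_Pf\le C_P\,\mathbb E_P|\nabla f|^2$ for all $f\in H^1(\Omega)$.

Let $H=U(q)+|p|^2/2$ and $\mu=P\otimes\mathcal N(0,I)$. Inside a cell, $\dot q=p$ and $\dot p=-\nabla U$. Suppose that $q_i$ reaches a boundary across which the energy changes by $\Delta U$. The rule of [1] is

$$
p_i\leftarrow\begin{cases}\operatorname{sign}(p_i)\sqrt{p_i^2-2\Delta U}&\text{if }p_i^2>2\Delta U\quad\text{(refraction)},\\-p_i&\text{otherwise}\quad\text{(reflection)}.\end{cases}\tag{4}
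$$

Both cases preserve $H$ and the flux element $|p_i|\,dp\,dq_{-i}$. Together with Liouville's theorem, this shows that the motion preserves $\mu$ for as long as it is defined. Trajectories that meet an edge, graze a boundary, or arrive with $p_i^2=2\Delta U$ form a null set. The expected number of hits in time $t$ is at most $t$ times the total flux, which is finite. As for billiards [6], we obtain a $\mu$-preserving flow $\Phi_t$, defined almost everywhere for all $t$.

All norms and inner products are those of $L^2(\mu)$. The generator $\mathcal A$ of the unitary group $g\mapsto g\circ\Phi_t$ is skew-adjoint. We will use the following criterion.

**(D)** Let $g\in L^2(\mu)$ be locally Lipschitz in $(q,p)$ on each closed cell, and unchanged by every application of (4). If $\dot g=p\cdot\nabla_qg-\nabla U\cdot\nabla_pg$, computed within cells, lies in $L^2(\mu)$, then $g\in\operatorname{Dom}\mathcal A$ and $\mathcal Ag=\dot g$.

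This holds because $g\circ\Phi_t-g=\int_0^t\dot g\circ\Phi_s\,ds$ almost everywhere. In particular, $\mathcal AH=0$. Since $\mathcal A$ is closed and smooth functions are dense in $H^1(\Omega)$, we also have $\mathcal Af=p\cdot\nabla f$ for all $f\in H^1(\Omega)$.

## 3 Full and Partial Momentum Refreshment

Algorithm 1 interrupts the flow at random times to refresh the momentum. With $\delta=1$, it is randomized HMC [3] with the boundary rule (4), as in [20]. With $\delta<1$, it uses the partial refreshment of Horowitz [13].

> **Algorithm 1: Refreshed RHMC**
>
> **input:** state $(q,p)$; friction $\gamma>0$; strength $\delta\in(0,1]$
>
> **repeat**
> 1. Draw $\tau$ from the exponential distribution with rate $\gamma/\delta$.
> 2. Follow $\Phi_t$ for time $\tau$.
> 3. Set $p\leftarrow(1-\delta)p+\sqrt{1-(1-\delta)^2}\,\xi$, with $\xi\sim\mathcal N(0,I)$.

The generator of this continuous-time process is $\mathcal A+\gamma\mathcal S$, where $\mathcal S$ is bounded and self-adjoint. By Mehler's formula, $\mathcal S$ multiplies a Hermite polynomial of degree $k$ in $p$ by $-s_k$, where $s_k=(1-(1-\delta)^k)/\delta$. Using $(1-\delta)^k\le(1+k\delta)^{-1}$, we have

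$$
1\le s_k\le\min(k,1/\delta),\qquad 1/s_k\le\delta+1/k\qquad(k\ge1).\tag{5}
$$

Let $\Pi$ denote averaging over $p$. Put $h^\perp=h-\Pi h$ and $\mathcal E(h)=\langle h,-\mathcal Sh\rangle$. For $r$ with $\Pi r=0$, put $\|r\|_{-1}^2=\langle r,(-\mathcal S)^{-1}r\rangle$. Then (5) gives

$$
\|h^\perp\|^2\le\mathcal E(h)\le\min\big(\|\nabla_ph\|^2,\ \delta^{-1}\|h^\perp\|^2\big),\qquad\delta\|r\|^2\le\|r\|_{-1}^2\le\|r\|^2.\tag{6}
$$

By Cauchy–Schwarz, $|\langle h,r\rangle|\le\mathcal E(h)^{1/2}\|r\|_{-1}$.

Write $h_t=e^{t(\mathcal A+\gamma\mathcal S)}h$. For $h\in\operatorname{Dom}\mathcal A$,

$$
\tfrac{d}{dt}\|h_t\|^2=-2\gamma\,\mathcal E(h_t).\tag{7}
$$

The *relaxation time* $T=T(\gamma,\delta)$ is the least $t$ such that $\|h_t\|\le e^{-1}\|h\|$ for all $h$ of mean zero. The adjoint semigroup has the same norm, so $T$ also governs the decay of the $\chi^2$ divergence from $\mu$. Throughout, $c$ and $C$ denote positive universal constants.

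## 4 Rate of Convergence

### 4.1 Position

Put $a_i=e^{-\phi_i(q_i)}$ and $D_i=\partial_i-V_i$. Let $\mathcal L$ be the self-adjoint operator with $\langle u,-\mathcal Lu\rangle=\|\nabla u\|^2$ and form domain $H^1(\Omega)$.

Let $\mathcal C$ be the span of the products $\prod_iu_i(q_i)$, where $u_i$ is a Neumann eigenfunction of the one-dimensional operator $u\mapsto a_i^{-1}(a_iu')'$. Both $u_i$ and $a_iu_i'$ are Lipschitz, and the latter vanishes at $l_i$ and $r_i$. Hence, for $u\in\mathcal C$, the function

$$
X_i=a_i\,\partial_iu
$$

is a finite sum of products of Lipschitz functions of one variable. It is continuous across every interior boundary and vanishes on the two walls normal to coordinate $i$. Integration by parts gives

$$
\mathcal Lu=\sum_i\mathcal L_iu,\qquad\mathcal L_iu=a_i^{-1}D_iX_i.
$$

The space $\mathcal C$ is a core for $\mathcal L$. To see this, let $\mathcal L_0$ be the operator obtained when $V=0$, for which the products form an eigenbasis. Multiplication by $e^{\pm V}$ preserves $H^1(\Omega)$, so the two operators have the same domain and $\mathcal L=\mathcal L_0-\nabla V\cdot\nabla$. Convergence in the graph norm of $\mathcal L_0$ implies convergence in $H^1$, and hence in the graph norm of $\mathcal L$.

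Our first lemma is a Bochner inequality that involves no derivative of $\phi_i$. The separate treatment of diagonal and off-diagonal terms comes from the theory of spin systems [14], where bounds such as the last assertion are familiar. We write $\|\nabla X\|^2=\sum_{i,k}\|\partial_kX_i\|^2$.

**Lemma 1.** *For $u\in\mathcal C$,*

$$
\|\nabla X\|^2+\mathbb E_P[\nabla u^\top\nabla^2V\,\nabla u]\le\|\mathcal Lu\|^2+\beta M\|\nabla u\|^2,\tag{8}
$$

$$
\sum_i\|V_iX_i\|^2\le e\,\big(2M\|\nabla u\|^2+4\|\nabla X\|^2\big).\tag{9}
$$

*If $\nabla^2V\succeq\alpha I$ with $\alpha>\beta M$, then $C_P\le1/(\alpha-\beta M)$.*

*Proof.* Add a constant to $V$ so that $e^{-U}$ has integral one. For $i\ne k$, integrate by parts first in $q_i$ and then in $q_k$, using $\partial_iD_k=D_k\partial_i-V_{ik}$. The boundary terms vanish because $X_i=0$ on the walls of coordinate $i$, and $\partial_iX_k=0$ on those of coordinate $k$. Therefore

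$$
\begin{aligned}
\langle\mathcal L_iu,\mathcal L_ku\rangle&=\int(D_iX_i)(D_kX_k)\,e^{-V}\prod_{l\ne i,k}a_l\,dq\\
&=\int(\partial_kX_i\,\partial_iX_k+V_{ik}X_iX_k)\,e^{-V}\prod_{l\ne i,k}a_l\,dq\\
&=\mathbb E_P\big[(\partial_i\partial_ku)^2+V_{ik}\,\partial_iu\,\partial_ku\big].
\end{aligned}
$$

Here $(\partial_i\partial_ku)^2\ge(\partial_kX_i)^2$, since $a_i\le1$.

For $i=k$, use $a_i^{-1}\ge1$ and integrate by parts in $q_i$:

$$
\begin{aligned}
\|\mathcal L_iu\|^2&\ge\int(D_iX_i)^2e^{-V}\prod_{l\ne i}a_l\,dq=\int\big((\partial_iX_i)^2+V_{ii}X_i^2\big)e^{-V}\prod_{l\ne i}a_l\,dq\\
&=\mathbb E_P\big[a_i^{-1}(\partial_iX_i)^2+a_iV_{ii}(\partial_iu)^2\big]\\
&\ge\mathbb E_P\big[(\partial_iX_i)^2+(V_{ii}-\beta M)(\partial_iu)^2\big].
\end{aligned}
$$

The last step uses $0\le1-a_i\le\beta$. Summing over $i$ and $k$ proves (8).

Next, with the other coordinates fixed,

$$
\int V_i^2X_i^2e^{-V}dq_i=\int(V_{ii}X_i^2+2V_iX_i\partial_iX_i)e^{-V}dq_i\le\int\big(MX_i^2+\tfrac12V_i^2X_i^2+2(\partial_iX_i)^2\big)e^{-V}dq_i.
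$$

Absorb the middle term and insert the weight $a_i\in[e^{-1},1]$. Integrating over the other coordinates and summing over $i$ gives (9).

Finally, if $\nabla^2V\succeq\alpha I$, then (8) gives $\|\mathcal Lu\|^2\ge(\alpha-\beta M)\|\nabla u\|^2$ on the core, and so on $\operatorname{Dom}\mathcal L$. Apply this to the first nonconstant eigenfunction. $\square$

### 4.2 Momentum

For $\varphi\in[0,\beta]$ and $z\in\mathbb R$, define

$$
\psi_\varphi(z)=\operatorname{sign}(z)\Big(\sqrt{z^2+2\varphi}-\sqrt{2\beta}\Big)_+.
$$

Our surrogate for $p_i$ is $\psi_{\phi_i(q_i)}(p_i)$. It depends only on the direction of travel and on the energy $p_i^2/2+\phi_i(q_i)$. It vanishes whenever this energy is low enough to permit an interior reflection. Functions of this type appear in the low-friction theory of a particle in a periodic potential [12].

Let $Z\sim\mathcal N(0,1)$ and $c_\beta=\Pr(|Z|>\sqrt{2\beta})\ge0.15$.

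**Lemma 2.** *The function $\psi=\psi_\varphi$ is odd and Lipschitz, with $0\le\psi'\le1$. Moreover,*

$$
\mathbb E[Z\psi(Z)]=\mathbb E\psi'(Z)=c_\beta e^{\varphi},\qquad\|\psi'-c_\beta e^\varphi\|_{-1}^2\le4(\beta+\delta\sqrt\beta).
$$

*Proof.* Since $\varphi\le\beta$, the function is continuous at zero. Its derivative is $|z|/\sqrt{z^2+2\varphi}$ where $z^2+2\varphi>2\beta$, and zero elsewhere. The first equality is Gaussian integration by parts. The second follows from the substitution $y=\sqrt{z^2+2\varphi}$.

Let $r=\psi'-c_\beta e^\varphi$. Because $0\le\psi'\le1$,

$$
\mathbb Er^2\le\mathbb E(1-\psi')^2\le\mathbb E(1-\psi')\le1-c_\beta\le2\sqrt\beta.
$$

Let $\hat\psi_k$ and $\hat r_k$ be the coefficients in the orthonormal Hermite basis. Then $\hat r_0=0$, and $\hat r_k=\sqrt{k+1}\,\hat\psi_{k+1}$ for $k\ge1$. From $|z|\le\sqrt{z^2+2\varphi}\le|z|+\sqrt{2\beta}$ we get $|\psi(z)-z|\le\sqrt{2\beta}$. Hence

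$$
\sum_{k\ge1}\frac{\hat r_k^2}{k}\le2\sum_{k\ge2}\hat\psi_k^2\le2\,\mathbb E(\psi(Z)-Z)^2\le4\beta.
$$

Now (5) gives $\sum_{k\ge1}\hat r_k^2/s_k\le2\delta\sqrt\beta+4\beta$. $\square$

Write $\psi_i=\psi_{\phi_i(q_i)}(p_i)$, and let $\psi_i'$ be its derivative in $p_i$. For $u\in H^1(\Omega)$, define

$$
Bu=\sum_i\psi_iX_i,\qquad X_i=a_i\partial_iu.
$$

Given $q$, the $\psi_i$ are independent and centered, with $|\psi_i|\le|p_i|$. Together with (6), this gives

$$
\Pi Bu=0,\qquad\|Bu\|^2\le\mathcal E(Bu)\le\|\nabla_pBu\|^2\le\|\nabla u\|^2.\tag{10}
$$

Finally, put

$$
K=\rho+(\beta+\delta\sqrt\beta)M.
$$

**Lemma 3.** *If $u\in\operatorname{Dom}\mathcal L$, then $Bu\in\operatorname{Dom}\mathcal A$, and*

$$
\Pi\mathcal ABu=c_\beta\mathcal Lu,\qquad\|(\mathcal ABu)^\perp\|_{-1}^2\le C\big(\|\mathcal Lu\|^2+K\|\nabla u\|^2\big).\tag{11}
$$

*Proof.* First let $u\in\mathcal C$. We check that $Bu$ is unchanged when coordinate $k$ hits a boundary. Every $X_i$ is continuous, and $\psi_i$ is unaffected for $i\ne k$. For the remaining term there are three cases.

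* A refraction preserves $\operatorname{sign}(p_k)$ and $p_k^2/2+\phi_k$, so it preserves $\psi_k$.
* At an interior reflection, $p_k^2/2+\phi_k$ is at most the value of $\phi_k$ on the far side, which is at most $\beta$. So $\psi_k=0$ before and after.
* At an outer wall, $X_k=0$.

Within a cell, the derivative of $p_i^2/2+\phi_i(q_i)$ along the flow is $-p_iV_i$. The derivative of $\psi_i$ is therefore $-V_i\psi_i'$. By (D),

$$
\mathcal ABu=\sum_{i,k}\psi_i\,p_k\,\partial_kX_i-\sum_i\psi_i'\,V_iX_i.
$$

Averaging over $p$ with Lemma 2 gives $c_\beta\sum_ia_i^{-1}D_iX_i=c_\beta\mathcal Lu$. The remainder is $R_1+R_2-R_3$, where

$$
R_1=\sum_{i\ne k}\psi_ip_k\,\partial_kX_i,\qquad R_2=\sum_i(\psi_ip_i-c_\beta e^{\phi_i})\,\partial_iX_i,\qquad R_3=\sum_i(\psi_i'-c_\beta e^{\phi_i})\,V_iX_i.
$$

In $R_1$, terms belonging to different unordered pairs $\{i,k\}$ are orthogonal by oddness, so $\|R_1\|^2\le2\|\nabla X\|^2$. Given $q$, the terms of $R_2$ are independent and centered, so $\|R_2\|^2\le3\|\nabla X\|^2$. Given $q$, the terms of $R_3$ are centered functions of different momentum coordinates, so they are orthogonal in $\|\cdot\|_{-1}$. Lemma 2 and (9) then give

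$$
\|R_3\|_{-1}^2\le4e(\beta+\delta\sqrt\beta)\big(2M\|\nabla u\|^2+4\|\nabla X\|^2\big).
$$

By (3) and (8), $\|\nabla X\|^2\le\|\mathcal Lu\|^2+(\rho+\beta M)\|\nabla u\|^2$. Since $\beta+\delta\sqrt\beta\le2$, this proves (11) on $\mathcal C$.

By (6), (10) and (11), the maps $u\mapsto Bu$ and $u\mapsto\mathcal ABu$ are continuous from the graph norm of $\mathcal L$ into $L^2(\mu)$. As $\mathcal C$ is a core and $\mathcal A$ is closed, the result extends to $\operatorname{Dom}\mathcal L$. $\square$

### 4.3 Refreshed Dynamics

We now use the modified-norm method of Dolbeault, Mouhot and Schmeiser [7], with the resolvent shifted by the spectral gap as in [10]. The operator $B$ takes the place of the usual $p\cdot\nabla$.

**Theorem 1.** *Let the target have the form (2), with $\beta\le1$, and satisfy (3). For $\gamma>0$ and $\delta\in(0,1]$, put*

$$
T_0=\gamma C_P+\frac{1+\big(\rho+(\beta+\delta\sqrt\beta)M\big)C_P}{\gamma}.
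$$

*Then $\|h_t\|^2\le2e^{-ct/T_0}\|h\|^2$ for every $h\in L^2(\mu)$ of mean zero. In particular, $T\le CT_0$.*

*Proof.* By density, we may assume $h\in\operatorname{Dom}\mathcal A$. We omit the time subscript. Put

$$
f=\Pi h,\qquad u=(C_P^{-1}-\mathcal L)^{-1}f,\qquad J=\langle h,Bu\rangle.
$$

On functions of mean zero, the spectrum of $-\mathcal L$ lies in $[C_P^{-1},\infty)$. Hence

$$
\|\nabla u\|^2\le\tfrac14C_P\|f\|^2,\qquad\|\mathcal Lu\|\le\|f\|,\qquad\langle f,-\mathcal Lu\rangle\ge\tfrac12\|f\|^2.\tag{12}
$$

By (10), $|J|\le\|h^\perp\|\,\|\nabla u\|\le\tfrac14\sqrt{C_P}\,\|h\|^2$. Differentiating in time,

$$
\dot J=\langle\mathcal Ah,Bu\rangle+\gamma\langle\mathcal Sh,Bu\rangle+\langle h,B\dot u\rangle.
$$

For the first term, skew-adjointness, Lemma 3 and (12) give

$$
\langle\mathcal Ah,Bu\rangle=c_\beta\langle f,-\mathcal Lu\rangle-\langle h,(\mathcal ABu)^\perp\rangle\ge\tfrac{c_\beta}2\|f\|^2-C\sqrt{1+KC_P}\;\mathcal E(h)^{1/2}\|f\|.
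$$

For the second term, (10) and (12) give

$$
\gamma|\langle\mathcal Sh,Bu\rangle|\le\gamma\,\mathcal E(h)^{1/2}\mathcal E(Bu)^{1/2}\le\gamma\sqrt{C_P}\;\mathcal E(h)^{1/2}\|f\|.
$$

For the third, $\Pi\mathcal S=0$ implies $(C_P^{-1}-\mathcal L)\dot u=\Pi\mathcal Ah$. Pairing with $\dot u$,

$$
\|\nabla\dot u\|^2\le\langle\mathcal Ah,\dot u\rangle=-\langle h^\perp,p\cdot\nabla\dot u\rangle\le\|h^\perp\|\,\|\nabla\dot u\|.
$$

Thus $|\langle h,B\dot u\rangle|\le\|h^\perp\|\,\|\nabla\dot u\|\le\|h^\perp\|^2\le\mathcal E(h)$.

Note that $\gamma T_0=1+KC_P+\gamma^2C_P$. By Young's inequality, there is a universal $C_1\ge1$ such that

$$
\dot J\ge\tfrac{c_\beta}4\|f\|^2-C_1\gamma T_0\,\mathcal E(h).
$$

Let $\lambda=1/(C_1T_0)$ and $F=\|h\|^2-\lambda J$. Since $T_0\ge\gamma C_P+1/\gamma$, we have $\lambda\le\gamma$ and $\lambda\sqrt{C_P}\le1/2$. Therefore $\tfrac78\|h\|^2\le F\le\tfrac98\|h\|^2$. Using (7),

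$$
\dot F\le-\gamma\,\mathcal E(h)-\tfrac{\lambda c_\beta}4\|f\|^2\le-\tfrac{\lambda c_\beta}4\|h\|^2\le-\tfrac{\lambda c_\beta}5F.
$$

Grönwall's inequality completes the proof. $\square$

The assumption $\beta\le1$ served only to bound $e^\beta$, $\beta+\delta\sqrt\beta$ and $1/c_\beta$. The theorem therefore holds for larger jumps too, with constants depending only on $\beta$.

## 5 Worst-Case Models

We next show that every term of (1) is needed. We use three standard facts about Poincaré constants.

* An $\alpha$-strongly convex energy on a box has constant at most $1/\alpha$.
* Perturbing the energy by a function of oscillation $b$ multiplies the constant by at most $e^b$.
* The constant of a product measure is the largest constant of its factors.

### 5.1 Slow Observables

A function that is nearly conserved by the flow can relax only through refreshment. For the Hamiltonian itself, this observation underlies a well-known diagnostic for HMC [16, 2].

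**Lemma 4.** *For every target of the form (2),*

$$
T\ge\frac{\gamma C_P}2,\qquad T\ge\frac1{2\gamma}\Big(\frac12+\frac{\operatorname{Var}_PU}{n}\Big).\tag{13}
$$

*Moreover, for every nonconstant $g\in\operatorname{Dom}\mathcal A$,*

$$
T\ge\min\left\{\frac{\sqrt{\operatorname{Var}g}}{4\|\mathcal Ag\|},\ \frac{\operatorname{Var}g}{8\gamma\,\mathcal E(g)}\right\}.\tag{14}
$$

*Proof.* Normalize $g$ to have mean zero and norm one. By the definition of $T$,

$$
\tfrac12\le1-\langle g_T,g\rangle=\int_0^T\big(\langle g_t,\mathcal Ag\rangle+\gamma\langle g_t,-\mathcal Sg\rangle\big)\,dt.
$$

By (7), $\int_0^T\mathcal E(g_t)\,dt\le1/(2\gamma)$. Cauchy–Schwarz now yields

$$
\tfrac12\le T\|\mathcal Ag\|+\sqrt{\gamma T\mathcal E(g)/2},
$$

which implies (14). Apply the same inequality to $H$, which satisfies $\mathcal AH=0$, $\operatorname{Var}H=n/2+\operatorname{Var}_PU$ and $\mathcal E(H)=s_2n/2\le n$. This gives the second bound in (13).

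If $g$ depends only on $q$, then $\mathcal Sg=0$ and $|\langle g_t,p\cdot\nabla g\rangle|\le\mathcal E(g_t)^{1/2}\|\nabla g\|$. Hence $\tfrac12\le\sqrt{T/(2\gamma)}\,\|\nabla g\|$. Minimizing over $g$ gives the first bound. $\square$

### 5.2 Total Internal Reflection

A coordinate in a narrow well of depth $\beta$ cannot leave if $|p_i|<\sqrt{2\beta}$. After each refreshment, a fraction of order $\sqrt\beta$ of the coordinates is in this state. These coordinates hold in place any slow direction to which they are coupled.

**Lemma 5.** *Let $\kappa\ge1$, $\beta\in(0,1]$ and $\varepsilon>0$. There is a target of the form (2) in dimension $n=\lceil\kappa\rceil$, with $V$ quadratic and each $\phi_i$ a step function, such that*

$$
\kappa^{-1}I\preceq\nabla^2V\preceq I,\qquad\frac\kappa2\le\operatorname{Var}\Big(n^{-1/2}\sum_iq_i\Big)\le C_P\le4\kappa.
$$

*It admits a nonconstant $g\in\operatorname{Dom}\mathcal A$ with*

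$$
\operatorname{Var}(\Pi g)\ge\frac{\sqrt\beta\,\kappa}8\|g^\perp\|^2,\qquad\|\mathcal Ag\|\le\varepsilon\sqrt{\operatorname{Var}(\Pi g)}.\tag{15}
$$

*Consequently, for all $\gamma$ and $\delta$,*

$$
T\ge\min\left\{\frac1{4\varepsilon},\ \frac{\delta\sqrt\beta\,\kappa}{64\gamma}\right\}.\tag{16}
$$

*Proof.* Let $V=\frac12q^\top\Sigma^{-1}q$, where $\Sigma$ has eigenvalue $\kappa$ along $(1,\dots,1)$ and eigenvalue $1$ in the orthogonal directions. Let $\Omega=[-R,R]^n$. Divide $[-R,R]$ into an even number of intervals of width $\ell$. Let each $\phi_i$ equal a function $\phi$ that alternates between $0$ (*wells*) and $\beta$ on these intervals. We choose $R$ large first, and then $\ell$ small.

*The Poincaré constant.* Put $\bar a=(1+e^{-\beta})/2$, and consider the map

$$
x\mapsto-R+\bar a^{-1}\int_{-R}^xe^{-\phi}.
$$

It is a bijection of $[-R,R]$ that moves points by at most $2\ell$. Its inverse has Lipschitz constant $(1+e^\beta)/2<1.9$. Applied to every coordinate, it carries $P$ to a measure whose energy converges uniformly to $V$ on $\Omega$ as $\ell\to0$, up to an additive constant. The first two standard facts give $C_P\le4\kappa$ for small $\ell$.

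*The observable.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\beta/2]$ and $0$ on $[3\beta/4,\infty)$. Let $w_i$ indicate that $q_i$ lies in a well, and let $z_i$ be the midpoint of the interval containing $q_i$. With $\chi$ and its derivatives evaluated at $p_i^2/2$, define

$$
g=\sum_iw_iz_i\big[\chi+\chi'\,(q_i-z_i)V_i\big].
$$

A reflection changes neither $p_i^2$ nor the interval containing $q_i$. A refraction requires $p_i^2/2>\beta$ on the side of the well, so the $i$-th term vanishes on both sides. Thus (D) applies. The terms $\pm\chi'p_iV_i$ cancel, leaving

$$
\mathcal Ag=\sum_iw_iz_i(q_i-z_i)\big[\chi'\,p\cdot\nabla V_i-\chi''p_iV_i^2\big].
$$

For fixed $n,R,\beta$, it follows that $\|\mathcal Ag\|=O(\ell)$. Also, uniformly in $(q,p)$,

$$
g=\sum_iw_iq_i\,\chi(p_i^2/2)+O(\ell).
$$

*The limit.* As $\ell\to0$, the law of $(q,w)$ converges to a product. In it, $q$ has the law $P_R$ of $\mathcal N(0,\Sigma)$ restricted to $\Omega$, and the $w_i$ are independent Bernoulli variables of mean $\omega=1/(1+e^{-\beta})\ge1/2$. Put

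$$
b=\mathbb E\chi(Z^2/2)\ge\Pr(|Z|\le\sqrt\beta)\ge0.68\sqrt\beta.
$$

Conditioning on $q$ in the limiting law, and using $\operatorname{Var}\chi(Z^2/2)\le b$, we obtain

$$
\lim_{\ell\to0}\operatorname{Var}(\Pi g)\ge b^2\omega^2\operatorname{Var}_{P_R}\Big(\sum_iq_i\Big),\qquad\lim_{\ell\to0}\|g^\perp\|^2\le b\,\omega\,\mathbb E_{P_R}|q|^2.
$$

As $R\to\infty$, the two moments on the right tend to $n\kappa$ and $n-1+\kappa\le2n$. The limiting ratio of the two bounds is at least $b\omega\kappa/2\ge0.17\sqrt\beta\,\kappa$. Hence (15) and the variance bound in the statement hold for large $R$ and small $\ell$.

Finally, (16) follows from (14), (15) and $\mathcal E(g)\le\|g^\perp\|^2/\delta$. $\square$

### 5.3 Conservation of Energy

In the second model, the jumps cancel the restoring force on one coordinate, and the mean energy depends strongly on that coordinate.

**Lemma 6.** *Let $\kappa\ge1$ and $\beta\in(0,1]$. There is a target of the form (2), with $V$ quadratic and at most two jumps in each $\phi_i$, such that*

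$$
0\preceq\nabla^2V\preceq I,\qquad\kappa\le C_P\le100\kappa,\qquad\operatorname{Var}_PU\ge\frac{n\beta\kappa}{500}.
$$

*Proof.* Let $\phi=\beta\mathbf 1_{[-1,1]}$. For $R>1$, define

$$
F(\theta)=\log\int_{-R}^Re^{-(x-\theta)^2/2-\phi(x)}dx,\qquad G(\theta)=\log\int_0^Re^{-(y-\theta)^2/2}dy.
$$

Let $e_1(\theta)$ and $e_2(\theta)$ be the means of $(x-\theta)^2/2+\phi(x)$ and $(y-\theta)^2/2$ under the corresponding normalized densities. The functions $F$ and $e_1$ are even.

Put $\eta=1-e^{-\beta}$, so that $0.63\beta\le\eta\le0.64$. As $R\to\infty$, direct Gaussian integration gives

$$
F''(0)\to\frac{\eta\sqrt{2/(\pi e)}}{1-\eta\Pr(|Z|\le1)}\in[0.3\beta,\,0.56],\qquad G''(0)\to-\frac2\pi,\qquad G'(0)+e_2'(0)\to\frac1{\sqrt{2\pi}}.
$$

We can therefore fix $R$ and $a>0$ such that

$$
F''(0)+a^2G''(0)=0,\qquad\beta/4\le a^2\le1,\qquad k:=G'(0)+e_2'(0)\ge1/3.\tag{17}
$$

Take $n=2N+1$ coordinates: $s\in[-\sqrt\kappa,\sqrt\kappa]$, $x\in[-R,R]^N$ and $y\in[0,R]^N$. With $\theta=s/\sqrt N$, let

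$$
U=\sum_{i=1}^N\Big[\tfrac12(x_i-\theta)^2+\phi(x_i)+\tfrac12(y_i-a\theta)^2\Big]+\sqrt N\,a\,G'(0)\,s.
$$

The smooth part is a convex quadratic with Hessian at most $4I$.

*The marginal of $s$.* Up to a constant, its log density is $N[F(\theta)+G(a\theta)-aG'(0)\theta]$. By (17), this is a constant plus $O(N^{-1/2})$, uniformly in $s$. The uniform law on the range of $s$ has variance $\kappa/3$ and Poincaré constant $4\kappa/\pi^2$. So for large $N$, the marginal has variance at least $\kappa/4$ and Poincaré constant at most $\kappa$.

*The Poincaré constant.* We use the usual two-scale argument [11]. Given $s$, the other coordinates are independent, with Poincaré constants at most $e$ for each $x_i$ and $1$ for each $y_i$. Therefore

$$
\operatorname{Var}(f\mid s)\le e\,\mathbb E[|\nabla_{x,y}f|^2\mid s],\qquad\operatorname{Var}(\partial_sU\mid s)\le e+a^2\le4.
$$

The function $\bar f(s)=\mathbb E[f\mid s]$ has derivative $\mathbb E[\partial_sf\mid s]-\operatorname{Cov}(f,\partial_sU\mid s)$. Hence $\bar f'(s)^2\le8e\,\mathbb E[|\nabla f|^2\mid s]$. The law of total variance gives $C_P\le e+8e\kappa\le25\kappa$. Testing with $f=s$ gives $C_P\ge\kappa/4$.

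*The energy.* As $N\to\infty$, uniformly in $s$,

$$
\mathbb E[U\mid s]=Ne_1(\theta)+Ne_2(a\theta)+\sqrt N\,aG'(0)s=\text{const}+\sqrt N\,a\,k\,s+O(1).
$$

Thus $\operatorname{Var}_PU\ge(1-o(1))Na^2k^2\kappa/3$, which exceeds $n\beta\kappa/500$ for large $N$.

Finally, dilate all coordinates by a factor of two. This divides the Hessian by four, multiplies $C_P$ by four, and leaves $\operatorname{Var}_PU$ unchanged. $\square$

### 5.4 The Relaxation Time

Let $\mathcal F(\kappa,\beta)$ contain the targets of the form (2), in all dimensions, with $0\preceq\nabla^2V\preceq I$ and $C_P\le\kappa$. Any other upper bound on the Hessian reduces to this case by rescaling position and time. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 2.** *For all $\kappa\ge1$, $\beta\in(0,1]$, $\gamma>0$ and $\delta\in(0,1]$,*

$$
\sup_{\mathcal F(\kappa,\beta)}T(\gamma,\delta)\asymp\gamma\kappa+\frac{1+(\beta+\delta\sqrt\beta)\kappa}{\gamma}.\tag{18}
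$$

*If the parameters may be tuned to the target, then*

$$
\sup_{\mathcal F(\kappa,\beta)}\ \inf_\gamma T(\gamma,1)\asymp\sqrt\kappa+\beta^{1/4}\kappa,\qquad\sup_{\mathcal F(\kappa,\beta)}\ \inf_{\gamma,\delta}T(\gamma,\delta)\asymp\sqrt\kappa+\beta^{1/2}\kappa.\tag{19}
$$

*Proof.* The upper bounds follow from Theorem 1. For the first part of (19), take $\gamma^2=\kappa^{-1}+\sqrt\beta$. For the second, take $\delta=\sqrt\beta$ and $\gamma^2=\kappa^{-1}+\beta$.

If $\kappa<100$, all the lower bounds follow from (13), applied to the uniform law on an interval with $C_P=\kappa$. Otherwise, apply Lemmas 5 and 6 with $\kappa/100$ in place of $\kappa$. Both targets lie in $\mathcal F(\kappa,\beta)$. By (13) and (16), they satisfy, respectively,

$$
T\ge c\Big(\gamma\kappa+\frac1\gamma+\min\Big\{\frac1\varepsilon,\frac{\delta\sqrt\beta\,\kappa}\gamma\Big\}\Big),\qquad T\ge c\Big(\gamma\kappa+\frac{1+\beta\kappa}\gamma\Big)
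$$

for all $\gamma$ and $\delta$. Taking $\varepsilon$ small proves (18). Taking $\varepsilon=1/\kappa$ and minimizing over $\gamma$ proves (19). $\square$

The difference between the two kinds of refreshment can be stated without assuming a Poincaré inequality.

**Corollary 1.** *Let $\kappa\ge1$, and consider targets of the form (2) with $\kappa^{-1}I\preceq\nabla^2V\preceq I$ and $\beta=1/(2\kappa)$. With $\gamma=\delta=\kappa^{-1/2}$, every such target has $T\le C\sqrt\kappa$. With $\delta=1$, there is one for which $T\ge c\kappa^{3/4}$ for every $\gamma$.*

*Proof.* Lemma 1 gives $C_P\le2\kappa$, so the first claim follows from Theorem 1. For the second, use Lemma 5 with $\varepsilon=1/\kappa$, and combine (13) with (16). $\square$

The sampler of [1] uses trajectories of fixed length and a leapfrog discretization. The two models also give lower bounds for schemes of this kind. For a reversible chain $q\to q'$, the spectral gap is the infimum of $\mathbb E(f(q')-f(q))^2/(2\operatorname{Var}_Pf)$ at stationarity.

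**Corollary 2.** *Suppose that the momentum is fully resampled at each iteration.*

*(a) On the target of Lemma 5 with $\varepsilon=\kappa^{-3/2}$, exact RHMC with any fixed integration time $\tau>0$ satisfies $\tau/\mathrm{gap}\ge\beta^{1/4}\kappa/6$.*

*(b) On the target of Lemma 6, the Metropolis-adjusted leapfrog RHMC of [1] satisfies $\mathrm{gap}\le2000/(\beta\kappa)$, for every step size and every number of steps.*

*Proof.* (a) The gap is at most two, so we may assume $\tau\le\kappa$. For $f=n^{-1/2}\sum_iq_i$, we have $\|f\circ\Phi_\tau-f\|\le\tau\|\mathcal Af\|=\tau$. Hence $\mathrm{gap}\le\tau^2/\kappa$. For $f=\Pi g$, we have

$$
\|f\circ\Phi_\tau-f\|\le\tau\|\mathcal Ag\|+2\|g^\perp\|.
$$

Then (15) gives $\mathrm{gap}\le\tau^2\varepsilon^2+32/(\sqrt\beta\kappa)\le33/(\sqrt\beta\kappa)$. Take the geometric mean of the two bounds.

(b) The leapfrog proposal with a final momentum flip is a volume-preserving involution [1]. So at stationarity, the states $(q,p)$ and $(q',p')$ before and after the Metropolis step are exchangeable, each with law $\mu$. A proposal that raises $H$ by $x>0$ is accepted with probability $e^{-x}$. Therefore

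$$
\mathbb E(H'-H)^2=2\,\mathbb E(H'-H)_+^2\le2\sup_{x>0}x^2e^{-x}\le2.
$$

Each kinetic energy has variance $n/2$, so $\mathbb E(U'-U)^2\le(\sqrt2+\sqrt{2n})^2\le8n$. Taking $f=U$ gives $\mathrm{gap}\le4n/\operatorname{Var}_PU$. $\square$

## 6 Conclusion

For a smooth convex energy on a box with bounded coordinate-wise discontinuities, we have determined the worst-case relaxation time of exact reflective HMC up to universal constants. Refraction can cross any number of such discontinuities, in any dimension, at a cost in relaxation time that depends only on the range $\beta$ of the $\phi_i$. Under full resampling, the square-root speedup is guaranteed precisely when $\beta=O(\kappa^{-2})$. Under partial refreshment, it is guaranteed precisely when $\beta=O(\kappa^{-1})$.

The upper bound measures integration time for the exact flow. It does not count boundary events or control leapfrog error. It also relies on the additive form (2), so it covers neither general polyhedral partitions nor the nested-cube test model of [1]. Extending it to boundaries that interact at their intersections remains open.
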